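\documentclass[11pt]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fn}{\mathfrak{n}}

\title{Arbitrary Dynamics in Straight-Through Pruning\\ of Shallow Regression Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guenter and Sideris prune a network during training by attaching a Bernoulli gate to each unit and learning the gate probabilities under a ``Flattening'' hyper-prior. Their convergence theory is local and concerns the exact gate gradient, while their experiments use the cheaper Taylor (straight-through) and CONCRETE estimators. We show that the mean dynamics of these estimators admits no convergence theorem valid for all data sets. The setting is regression with squared loss, positive weight decay, one hidden layer, and a smooth activation such as $\tanh$ or GELU. All weights and biases are trained. Take the Taylor estimator, the Flattening hyper-prior, any number of hidden units and any smooth flow on a closed manifold. We construct a finite data set for which the mean ODE has an attracting invariant copy of the manifold. On it, the ODE reproduces the flow, up to a time scale and an arbitrarily small error, and the gate probabilities track any prescribed smooth functions with values in the flat range of the hyper-prior. In particular, a single hidden unit can have a chaotic attractor. Its gate can also swing between nearly $0$ and nearly $1$ forever, and the stochastic algorithm then does the same with high probability, for small Robbins--Monro steps and an open set of initial weights. The construction also applies to the CONCRETE gate estimator, for gate probabilities near $1/2$. Within a class of estimators that contains both, cycles are excluded exactly when the estimator is unbiased on quadratics. The data sets are artificial and the attraction is local.
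\end{abstract}

\section{Introduction}
Structured pruning removes whole units from a neural network. If this is done while the network is being trained, training becomes cheaper as well as inference. Guenter and Sideris \cite{GS} achieve this by multiplying each unit by a Bernoulli random variable and learning its parameter $\theta$ together with the weights. Their Flattening hyper-prior pushes every $\theta$ downwards with a constant force, and a unit resists with the amount by which it lowers the cost. The method relies on this contest being decided, so that each $\theta$ ends near $0$ or near $1$.

Measuring the effect of each unit on the cost takes one extra forward pass per unit. The convergence results in \cite[Section~5]{GS} refer to this sampling estimator. The experiments use a Taylor approximation, which coincides with the straight-through estimator \cite{Bengio}, or the CONCRETE relaxation \cite{Maddison}. The Taylor approximation is justified in \cite{GS} by the observation that its bias vanishes with the fan-out weights of the unit. It is natural to try to improve the theory to a convergence theorem for the estimators that are actually run, perhaps under a smallness condition on those weights or with a better hyper-prior. We show that this fails already for one hidden unit.

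\paragraph{Review of related results:}
Theorems~5.1 and~5.2 of \cite{GS} state that the pruned state of a unit is locally asymptotically stable, and that iterates which remain in its region of attraction converge to it. The same authors later proved that the objective is minimized by deterministic networks, and extended their convergence analysis to layer pruning and to combined unit and layer pruning \cite{GS2,GS3}. The bias of single-sample gate estimators is analyzed in \cite{Shekhovtsov}; the reweighted estimator of \cite{Gregor} is unbiased on quadratic functions. Bounds on the asymptotic error of biased stochastic gradient methods in terms of the size of the bias are given in \cite{Tadic}.

Failures of straight-through training are known for quantized networks. They include instability near minima \cite{Yin}, oscillation of weights across rounding thresholds \cite{Nagel,Eamaz1}, and growth of the loss over long intervals \cite{Eamaz2}. In those works the forward pass rounds. Here the objective and the mean update are both smooth, and the non-convergence is a property of the mean ODE.

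Other non-gradient systems are known to contain arbitrary dynamics, among them competing species \cite{Smale} and learning in matrix games \cite{Andrade}. The strategy of realizing vector fields on invariant manifolds is developed in \cite{FP,Vakulenko}. In particular, \cite{FP} shows that a single non-gradient term can produce complicated dynamics. We also use Fenichel's slow manifolds \cite{Fenichel}, Takens's embedding theorem \cite{Takens}, and the linear filters of nonlinear observer theory \cite{KK,AP}. We know of no earlier result of this kind for a gate estimator.

\paragraph{Overview of the results:}
Throughout, the network has one hidden layer with a smooth activation satisfying (A1) below, the loss is squared, and the weight decay is positive. The hyper-parameters are given in advance, and only the data set is designed.
\begin{enumerate}
\item With the Taylor estimator, the Flattening hyper-prior and any width $m\geq1$, every smooth flow on a closed $k$-dimensional manifold occurs, up to a time scale and a small error, on an attractor of the mean ODE (Theorem~\ref{thm:main}). The gates can track any smooth functions on the manifold with values in the flat range. The input dimension is $2m+12k+6$, whatever the flow and the accuracy, and the fan-out weights can be kept below any given bound.
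\item Thus $m$ gates can approximately follow any smooth vector field on a cube in the flat range, with no auxiliary units. One unit suffices for chaos (Corollary~\ref{cor:examples}).
\item The same holds on some interval of gate values for the Taylor estimator with any hyper-prior of \cite{GS} whose optimal prior parameter is smooth near $\theta=1$. It also holds near $\theta=1/2$ for the CONCRETE gate estimator with the Flattening hyper-prior. These cases include all three combinations tested in \cite{GS}. Under a monotonicity condition, the only estimators of the form considered that exclude cycles are those that are unbiased on quadratics (Theorem~\ref{thm:dichotomy}).
\item The stochastic algorithm inherits the failure. From the usual start $\theta=1/2$ and an open set of weights, with small Robbins--Monro steps, a gate can with high probability visit both ends of the flat range infinitely often (Theorem~\ref{thm:alg}).
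\end{enumerate}

The difficulty is that the data offer little direct control. The cost is affine in each $\theta$ and quadratic in the fan-out weights, and the weights follow a true gradient. We first design a unit with a whole attracting curve of equilibria, parametrized by $\theta$. Weight decay and the bias of the estimator together make the gate respond to forces transverse to this curve. This yields one free non-gradient term, which turns out to be enough.

Section~\ref{sec:form} derives the mean ODE, and Section~\ref{sec:red} sets up the reduction argument. Section~\ref{sec:data} selects the data and Section~\ref{sec:design} designs the gate dynamics. The main results are in Section~\ref{sec:results}, and Section~\ref{sec:concl} discusses their scope. Appendix~\ref{app:A} verifies the assumptions and Appendix~\ref{app:B} treats the stochastic algorithm.

\paragraph{Notation:}
The index $j$ refers to units. A dot is a time derivative, and a prime is the derivative of a function of one variable. Smooth means $C^\infty$, and convergence in $C^\infty$ means uniform convergence of every derivative on compact sets. Manifolds have no boundary, and a closed manifold is a compact one. An \emph{attractor} is a nonempty compact invariant set that is asymptotically stable.

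\section{Problem Formulation}\label{sec:form}
\subsection{Network and Cost}
We consider the model of \cite{GS} with input $x\in\R^d$, scalar output and $m$ gated hidden units:
\[
NN(x;W,\Xi)=c_0+\sum_{j=1}^m \xi_j\,a_j\,\sigma(w_j^\top x+c_j).
\]
The $\xi_j\sim Bernoulli(\theta_j)$ are independent. The vector $W$ collects the fan-out weights $a_j$, the fan-in weights $w_j$ and the biases $c_0,\dots,c_m$, and $\Theta=(\theta_1,\dots,\theta_m)$. A data set is a finite list of pairs $(x_i,y_i)$, with repetitions allowed. For a fixed precision $\tau>0$, the cost is
\[
C(W,\Theta)=\E_\Xi\,\ell(W,\Xi),\qquad \ell(W,\Xi)=\frac\tau2\sum_i\big(y_i-NN(x_i;W,\Xi)\big)^2 .
\]
We assume the following about the activation.
\begin{itemize}
\item[(A1)] $\sigma$ is smooth, $\sigma(0)=0$ and $\sigma'(0)\neq0$. Moreover, $\sigma^{(l)}(0)\ne0$ either for all odd $l$ or for all even $l\geq2$.
\end{itemize}
The first alternative holds for $\tanh$, $\arctan$ and $\operatorname{erf}$. The second holds for GELU, SiLU and the centered softplus $\log((1+e^z)/2)$.

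The weights descend on $C+\frac\lambda2\norm W^2$, where $\lambda>0$ is fixed. The hyper-prior adds to the gate gradient the term
\[
\mu_0(\theta)=\log\frac{\theta(1-\pi^\star(\theta))}{(1-\theta)\pi^\star(\theta)},
\]
where $\pi^\star(\theta)\in[\epsilon_1,1-\epsilon_2]$ is the optimal prior parameter and $\epsilon_1,\epsilon_2>0$. For the Flattening hyper-prior with parameter $\gamma\in(0,1)$, we have $\mu_0=-\log\gamma$ on an open interval that we call the \emph{flat range}. Its endpoints tend to $0$ and $1$ as $\epsilon_1,\epsilon_2\to0$ \cite[Section~4.2]{GS}.

\subsection{Gate Estimators and the Mean ODE}
Let $\bar C_j(\xi)$ be the expectation of $\ell$ over the other gates when $\xi_j$ is set to a real value $\xi$. This is a quadratic polynomial with second derivative
\[
S_j=\tau a_j^2\sum_i\sigma(w_j^\top x_i+c_j)^2 .
\]
Since $\bar C_j'$ is affine, the three estimators in \cite[Section~3.3]{GS} have the following means.
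\begin{itemize}
\item The sampling estimator has mean $\partial C/\partial\theta_j=\bar C_j(1)-\bar C_j(0)=\bar C_j'(\frac12)$.
\item The Taylor estimator evaluates $\partial\ell/\partial\xi_j$ at the sampled gates. Its mean is $\theta_j\bar C_j'(1)+(1-\theta_j)\bar C_j'(0)=\bar C_j'(\theta_j)$.
\item The CONCRETE estimator replaces $\xi_j$ by a relaxed variable $\tilde\xi\in(0,1)$. Its mean is $\E[\bar C_j'(\tilde\xi)\,\partial_\theta\tilde\xi]=\alpha\bar C_j'(\beta)$, where $\alpha=\E[\partial_\theta\tilde\xi]$ and $\alpha\beta=\E[\tilde\xi\,\partial_\theta\tilde\xi]$.
\end{itemize}
As in Algorithm~1 of \cite{GS}, the weight gradient is always computed with Bernoulli gates. In each case the mean gate update has the form $\dot\theta_j=-\alpha(\theta_j)[\bar C_j'(\beta(\theta_j))+\mu(\theta_j)]$ with $\mu=\mu_0/\alpha$. Writing $b=\frac12-\beta$, the mean ODE is
\begin{equation}\label{eq:ode}
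\dot W=-\nabla_WC-\lambda W,\qquad
\dot\theta_j=\alpha(\theta_j)\Big[-\frac{\partial C}{\partial\theta_j}+b(\theta_j)S_j-\mu(\theta_j)\Big].
\end{equation}
The condition $b\equiv0$ says that the estimator is unbiased on quadratics, up to the factor $\alpha$.

We study \eqref{eq:ode} for general functions $\alpha,\beta,\mu$, with the gates in an open interval $I$ whose closure $\bar I$ lies in $(0,1)$.
\begin{itemize}
\item[(A2)] $\alpha,\beta,\mu$ are smooth near $\bar I$. On $\bar I$ we have $\alpha>0$, $\beta<1$, $\mu>0$, and $q=\mu/(1-\beta)$ satisfies $q'>0$.
\item[(A3)] The zeros of $b$ in $\bar I$, if there are any, are simple.
\end{itemize}
For the Taylor estimator with the Flattening hyper-prior, $\alpha=1$, $b=\frac12-\theta$ and $q=-\log\gamma/(1-\theta)$. Hence (A2) and (A3) hold whenever $\bar I$ lies in the flat range. The other cases are checked in Appendix~\ref{app:A}.

Finally, we fix an arbitrary $a_0>0$. The \emph{state space} is the open set of $(\Theta,W)$ with $\theta_j\in I$ and $0<a_j<a_0$ for all $j$. We abbreviate $p_j=\theta_ja_j$.

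\section{Model Reduction via Slow Manifolds}\label{sec:red}
Fix $m$ and $d$. A \emph{system} is a triple $(\mathcal X,V,Y)$ consisting of a manifold, a smooth vector field on it, and a smooth readout $Y:\mathcal X\to I^m$. When $\Theta$ is among the coordinates of $\mathcal X$, the readout is understood to be $\Theta$.

We call the system \emph{realizable} if the following holds for every relatively compact open $\mathcal X'\subset\mathcal X$, every $r\ge1$ and every $\varepsilon>0$. There are a data set, with vector field $F$ given by \eqref{eq:ode}, a constant $\varrho>0$, a $C^r$ vector field $\tilde V$ on $\mathcal X'$ and a $C^r$ embedding $E$ of $\mathcal X'$ into the state space, such that
\begin{itemize}
\item[(R1)] $F\circ E=\varrho\,DE\,\tilde V$;
\item[(R2)] $\tilde V$ and $\Theta\circ E$ are within $\varepsilon$ of $V$ and $Y$ in $C^r(\mathcal X')$;
\item[(R3)] $E$ maps attractors of $\tilde V$ to attractors of $F$.
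\end{itemize}
The ODE \eqref{eq:ode} itself is realizable for every data set. Realizability is preserved by changes of coordinates, by multiplying $V$ by a positive constant, and by $C^\infty$ limits of $(V,Y)$. We now show that it is also preserved by passing to a slow manifold.

Let $F_\epsilon=F_0+\epsilon F_1+O(\epsilon^2)$ be a family of vector fields on a manifold $\mathcal Z$, with $F_0$ smooth. Let $\mathcal S$ be an embedded submanifold consisting of zeros of $F_0$. It is \emph{normally attracting} if, at each of its points, $DF_0$ has $\dim\mathcal Z-\dim\mathcal S$ eigenvalues with negative real part. In that case let $\Pi$ be the projection onto $T\mathcal S=\ker DF_0$ along the range of $DF_0$. The vector field $\Pi F_1$ on $\mathcal S$ is the \emph{reduced field}.

\begin{theorem}[Fenichel {\cite[Theorem~9.1]{Fenichel}}]\label{thm:fen}
Let $r\geq1$, let $F_\epsilon$ be of class $C^{r+3}$ jointly in the state and in $\epsilon$ near $\epsilon=0$, and let $\mathcal S$ be normally attracting. Let $\mathcal S'\subset\mathcal S$ be open and relatively compact. For small $\epsilon>0$ there are a $C^r$ embedding $e_\epsilon:\mathcal S'\to\mathcal Z$ and a $C^r$ vector field $V_\epsilon$ on $\mathcal S'$ with $F_\epsilon\circ e_\epsilon=\epsilon\,De_\epsilon V_\epsilon$. As $\epsilon\to0$, $e_\epsilon$ tends to the inclusion and $V_\epsilon$ tends to $\Pi F_1$ in $C^r(\mathcal S')$. A neighborhood of $e_\epsilon(\mathcal S')$ is foliated by stable fibers. Each trajectory in it approaches the trajectory through the base point of its fiber exponentially, with uniform constants, for as long as the latter stays in $e_\epsilon(\mathcal S')$.
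\end{theorem}

The last assertion implies that $e_\epsilon$ maps attractors to attractors. Indeed, a point near the image of an attractor has its base point near that image, and the trajectory of the base point stays near the image and converges to it.

\begin{lemma}\label{lem:red}
Let $F_\epsilon$ be a smooth family on $\mathcal Z$ with a normally attracting manifold $\mathcal S$. If $(\mathcal Z,F_\epsilon,Y)$ is realizable for $\epsilon=2^{-i}$, $i=1,2,\dots$, then $(\mathcal S,\Pi F_1,Y|_{\mathcal S})$ is realizable.
\end{lemma}
\begin{proof}
Fix $\mathcal S'$ and $r$, and let $\mathcal Z'\subset\mathcal Z$ be a relatively compact open neighborhood of the closure of $\mathcal S'$. Put $\epsilon_i=2^{-i}$. Choose fields $\tilde F_i$ and embeddings $E_i$ that realize $F_{\epsilon_i}$ on $\mathcal Z'$ with accuracy $\epsilon_i^{r+4}$ in $C^{r+3}$. Let $\chi$ be smooth and supported in $(3/4,5/4)$, with $\chi(1)=1$. Define
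\[
\hat F_\epsilon=F_\epsilon+\sum_i\chi(\epsilon/\epsilon_i)\,(\tilde F_i-F_{\epsilon_i}).
\]
The summands have disjoint supports in $\epsilon$, and each vanishes near $\epsilon=0$. The $i$th has $C^{r+3}$ norm $O(\epsilon_i)$, jointly in the state and $\epsilon$. Therefore $\hat F_\epsilon$ is a $C^{r+3}$ family with the same $F_0$ and $F_1$, and $\hat F_{\epsilon_i}=\tilde F_i$. Apply Theorem~\ref{thm:fen} to this family. The embedding $E_i\circ e_{\epsilon_i}$ and the field $V_{\epsilon_i}$ satisfy (R1) and (R3) by composition, and they satisfy (R2) for large $i$.
\end{proof}

\section{Selection of the Data Set}\label{sec:data}
In this section we assume (A1). When all biases are zero, the data enter the dynamics only through
\[
\Phi(w)=\tau\sum_iy_i\,\sigma(w^\top x_i),\qquad K(w,\tilde w)=\tau\sum_i\sigma(w^\top x_i)\,\sigma(\tilde w^\top x_i).
\]
Indeed, up to an additive constant in $C$,
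\begin{equation}\label{eq:CK}
C=-\sum_jp_j\Phi(w_j)+\sum_{j<l}p_jp_lK(w_j,w_l)+\frac12\sum_j\theta_jS_j,\qquad S_j=a_j^2K(w_j,w_j).
\end{equation}
For any smooth $\Phi$ and symmetric $K$, equations \eqref{eq:ode} and \eqref{eq:CK} define a system in the variables $(\theta_j,a_j,w_j)$. We call it the \emph{$(\Phi,K)$-system}.

\subsection{Prescribing $\Phi$ and $K$}
\begin{lemma}\label{lem:data}
Let $\Omega$ be an open subset of a half-space $\{w:e^\top w>0\}$ in $\R^d$. Let $\Phi$ be smooth on $\Omega$, and let $K(w,\tilde w)=w^\top\Sigma\tilde w$ with $\Sigma$ diagonal and nonnegative. Then the $(\Phi,K)$-system on $\{w_1,\dots,w_m\in\Omega\}$ is realizable.
\end{lemma}
\begin{proof}
First let $(\Phi,K)$ be the pair generated by some data set. Append $1/\epsilon=2^i$ copies of the sample $(0,0)$. The resulting field \eqref{eq:ode}, multiplied by $\epsilon$, is $F_0+\epsilon F_1$. Here $F_1$ is the field of the original data set, and $F_0$ is the contribution of one sample $(0,0)$. The cost of this sample is
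\[
\frac\tau2\Big[\Big(c_0+\sum_jp_j\sigma(c_j)\Big)^2+\sum_j\theta_j(1-\theta_j)a_j^2\,\sigma(c_j)^2\Big].
\]
At $c=0$ it vanishes together with its gradient, and its Hessian in $c$ is positive definite because $\sigma'(0)\ne0$. The $(\Theta,a,w)$-components of $F_0$, including the terms $bS_j$, are $O(\norm c^2)$. Thus $\{c=0\}$ is normally attracting and $\Pi$ discards the $c$-components. By Lemma~\ref{lem:red}, the $(\Phi,K)$-system of every data set is realizable.

It remains to approximate the given pair in $C^\infty$ by pairs generated by data. Both functions are additive over samples. For $v\in\R^d$, $l\geq1$ and $z=w^\top v$,
\[
\delta^{-l}\sum_{i=0}^l(-1)^{l-i}\binom li\sigma(i\delta z)
=z^l\int_{[0,1]^l}\sigma^{(l)}\big(\delta z(u_1+\dots+u_l)\big)\,du
\ \longrightarrow\ \sigma^{(l)}(0)\,z^l
\]
in $C^\infty$ as $\delta\to0$. Suppose that $\sigma^{(l)}(0)\ne0$. Then $l+1$ samples with inputs $i\delta v$ and suitable labels contribute, in the limit, any multiple of $(w^\top v)^l$ to $\Phi$. Their contribution to $K$ tends to zero, since $\sigma(0)=0$. Such powers span the homogeneous polynomials of degree $l$. By (A1) we therefore obtain all odd polynomials, or all even polynomials without constant term.

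Either family is dense in $C^\infty(\Omega)$. In the odd case, cut $\Phi$ off outside a compact subset of $\Omega$, extend it to an odd function, approximate it in $C^r$ on a large ball by a polynomial, and take the odd part. In the even case, do the same with the even extension of $\Phi/\norm w^2$ and multiply the result by $\norm w^2$.

Finally, for each coordinate $l$ add $\lfloor\Sigma_{ll}/(\tau\sigma'(0)^2\delta^2)\rfloor$ samples with label $0$ and input $\delta$ times the $l$th basis vector. They do not change $\Phi$, and their total contribution to $K$ tends to $w^\top\Sigma\tilde w$ in $C^\infty$.
\end{proof}

\subsection{Confining the Fan-in Weights}
\begin{lemma}\label{lem:surf}
Let $\Gamma_1,\dots,\Gamma_m$ be embedded submanifolds of $\R^d$ that have disjoint neighborhoods inside a half-space $\{e^\top w>0\}$. Let $\Phi$ be smooth on their union, and let $K$ be as in Lemma~\ref{lem:data}. Consider the $(\Phi,K)$-system in which $w_j$ is constrained to $\Gamma_j$ and the gradient in $w_j$ is taken in the metric induced on $\Gamma_j$. This system is realizable.
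\end{lemma}
\begin{proof}
Take disjoint tubular neighborhoods $\Omega_j$ inside the half-space, with normal projections $\pi_j:\Omega_j\to\Gamma_j$. Put $D_j(w)=\frac12\norm{w-\pi_j(w)}^2$. Apply Lemma~\ref{lem:data} to the function that equals $\Phi\circ\pi_j-D_j/\epsilon$ on $\Omega_j$, and restrict to $w_j\in\Omega_j$. After multiplication by $\epsilon$ the field is $F_0+\epsilon F_1$, where $F_1$ is the field for $\Phi\circ\pi_j$ and $F_0$ is
\[
\dot\theta_j=-\alpha a_jD_j(w_j),\qquad \dot a_j=-\theta_jD_j(w_j),\qquad \dot w_j=-p_j\nabla D_j(w_j).
\]
On $\Gamma_j$ the function $D_j$ and its gradient vanish, and its Hessian is the orthogonal projection onto the normal space. Since $p_j>0$, the manifold $\{w_j\in\Gamma_j\text{ for all }j\}$ is normally attracting, and $\Pi$ is the orthogonal projection onto its tangent space. Lemma~\ref{lem:red} completes the proof.
\end{proof}

\section{Design of the Gate Dynamics}\label{sec:design}
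In this section we assume (A1) and (A2).

\subsection{A Unit with a Curve of Equilibria}
Consider one unit with fan-in weights $(t,s)\in\R^2$, and write $\omega=(a,t,s)$. Take $\Phi=\phi(t,s)$ and $\Sigma=\operatorname{diag}(0,\kappa)$. By \eqref{eq:CK}, the dynamics is
\begin{equation}\label{eq:unit}
\dot\omega=\theta\nabla G-\lambda\omega,\qquad \dot\theta=\alpha\,[G+bS-\mu],\qquad\text{where}\quad S=\kappa a^2s^2,\quad G=a\phi(t,s)-\tfrac12S.
\end{equation}

\begin{lemma}\label{lem:unit}
There are $\kappa>0$, a smooth curve $\omega(\theta)=(a(\theta),t(\theta),1)$ on $I$ with $0<a<a_0$ and $t'>0$, and a smooth function $\phi$ on $t(I)\times(\frac12,2)$, with the following properties.
\begin{itemize}
\item[(a)] The points $(\theta,\omega(\theta))$ form a normally attracting curve of equilibria of \eqref{eq:unit}.
\item[(b)] There are smooth functions $\fn:I\to(0,\infty)$ and $\nu=(\nu_a,\nu_t,\nu_s):I\to\R^3$, with $\nu_s$ nowhere zero, such that the $\theta$-component of $\Pi(\alpha f_\theta,f_\omega)$ is
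\[
\big[f_\theta+(\omega'+b\nu)^\top f_\omega\big]/\fn\qquad\text{for all }(f_\theta,f_\omega)\in\R\times\R^3 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Equilibria.} Define functions of $\theta\in\bar I$ by
\[
a=\Big(\frac{\mu}{(1-\beta)\kappa+\lambda/\theta}\Big)^{1/2},\qquad p=\theta a,\qquad \phi_0=\Big(\kappa+\frac\lambda\theta\Big)a,\qquad \phi_1=\kappa a+\frac\lambda p .
\]
As $\kappa\to\infty$, both $\sqrt\kappa\,a$ and $\phi_0/\sqrt\kappa$ tend to $\sqrt q$, with all derivatives, uniformly on $\bar I$. So for large $\kappa$ we have $a<a_0$ and $a',p',\phi_0'>0$, and $p\phi_0'\to\theta q'/2$. Put
\[
t=\Big(1+\frac2\lambda\int_{\inf I}^\theta p\,\phi_0'\Big)^{1/2}.
\]
Then $\lambda tt'=p\phi_0'$, and $t,t'$ have positive limits as $\kappa\to\infty$. For a large $\Lambda$, to be chosen after $\kappa$, define $\phi$ by
\[
\phi(t(\theta),s)=\phi_0(\theta)+\phi_1(\theta)(s-1)-\tfrac12\Lambda(s-1)^2 .
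\]
On the curve, $\phi_t=\phi_0'/t'=\lambda t/p$. The components of \eqref{eq:unit} there are
\begin{align*}
\dot a&=\theta(\phi_0-\kappa a)-\lambda a, & \dot t&=p\phi_t-\lambda t,\\
\dot s&=p(\phi_1-\kappa a)-\lambda, & \dot\theta&=\alpha\,[a\phi_0-\beta\kappa a^2-\mu],
\end{align*}
and all four vanish.

\emph{Normal attraction.} In the order $(\theta,\omega)$, the Jacobian on the curve is
\[
J=\begin{pmatrix}J_{\theta\theta}&\alpha(\nabla G+b\nabla S)^\top\\ \nabla G&-H\end{pmatrix},\qquad H=\lambda\,\mathrm{Id}-\theta\nabla^2G,\qquad J_{\theta\theta}=-\alpha(\beta'\kappa a^2+\mu').
\]
Here $\nabla G=\lambda\omega/\theta$ and $\nabla S=(2\kappa a,0,2\kappa a^2)$. Differentiating $\theta\nabla G=\lambda\omega$ along the curve gives $H\omega'=\nabla G$. The $t$-row of this identity determines $H_{tt}$, and direct differentiation gives the other entries:
\begin{equation}\label{eq:H}
H_{aa}=\lambda+\theta\kappa,\quad H_{at}=-\frac{\lambda t}a,\quad H_{tt}=\frac{\lambda tp'}{pt'},\quad H_{as}=\kappa p-\frac\lambda a,\quad H_{ts}=\frac1{t'}\Big(\frac{\lambda p'}p-\kappa pa'\Big).
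\end{equation}
The only entry of $J$ that depends on $\Lambda$ is $-H_{ss}=-(\lambda+\theta\kappa a^2+p\Lambda)$. Using $\lambda tt'=p\phi_0'$ and $\theta^2\phi_0'=\theta(\lambda+\theta\kappa)a'-\lambda a$, we find
\begin{equation}\label{eq:minor}
H_{aa}H_{tt}-H_{at}^2=\frac{\lambda t}{pt'}\big[(\lambda+\theta\kappa)p'-\theta^2\phi_0'\big]=\frac{\lambda t}{pt'}(2\lambda+\theta\kappa)a>0 .
\end{equation}

Let $J_3$ be the $(\theta,a,t)$-block of $J$. It annihilates $(1,a',t')$. As $\kappa\to\infty$,
\[
J_{\theta\theta}\to-\alpha(\beta'q+\mu')=-\alpha(1-\beta)q'<0,
\]
so $J_3$ has negative trace for large $\kappa$. Next consider its three principal $2\times2$ minors. The $(a,t)$-minor is positive by \eqref{eq:minor}. The $(\theta,t)$-minor is $O(1)$, because its four entries are. The $(\theta,a)$-minor equals
\[
-(\lambda+\theta\kappa)J_{\theta\theta}-\frac{\alpha\lambda a^2}{\theta}\Big(\frac\lambda\theta+2b\kappa\Big),
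\]
which tends to $+\infty$ uniformly on $\bar I$. Fix $\kappa$ so large that the trace is negative and the sum of the minors is positive. Then $J_3$ has a simple eigenvalue $0$ and two eigenvalues with negative real part.

As $\Lambda\to\infty$, one eigenvalue of $J$ tends to $-\infty$ and the other three tend to those of $J_3$, uniformly on $\bar I$. Also $J$ annihilates $(1,\omega')$ for every $\Lambda$. This proves (a) for large $\Lambda$. By \eqref{eq:minor}, we may also take $\Lambda$ so large that $H$ is positive definite.

\emph{The projection.} Put $\nu=H^{-1}\nabla S$ and $v=(1/\alpha,\ \omega'+b\nu)$. The $\omega$-components of $v^\top J$ are
\[
\nabla G+b\nabla S-H(\omega'+b\nu)=0 .
\]
Since $J$ annihilates $(1,\omega')$, the $\theta$-component vanishes too. So $v$ is a left null vector of $J$, and the formula in (b) holds with $\fn=v^\top(1,\omega')$. The adjugate of $-J$ is a multiple of $(1,\omega')v^\top$, and its $\theta\theta$-entry is $\det H$. Its trace is therefore $\alpha\,\fn\det H$. This trace is also the product of the nonzero eigenvalues of $-J$, which is positive. Hence $\fn>0$.

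Suppose that $\nu_s=0$ at some $\theta$. By \eqref{eq:H} and \eqref{eq:minor}, the $t$-row and the $a$-row of $H\nu=\nabla S$ give
\[
\nu_t=\frac{\theta t'}{p'}\,\nu_a,\qquad \nu_a=\frac{2\kappa p'}{2\lambda+\theta\kappa}.
\]
The $s$-row then requires
\[
2\kappa a^2=H_{as}\nu_a+H_{ts}\nu_t=\frac{\nu_a}{p'}\,\kappa p\,(p'-\theta a')=2\kappa a^2\,\frac{\theta\kappa}{2\lambda+\theta\kappa}.
\]
This is false, since $\lambda>0$.
\end{proof}

For a function $P(\theta,\omega)$, call $P(\theta,\omega(\theta))$ its \emph{value}, and call $\partial_\nu P=\nu^\top\nabla_\omega P$, evaluated on the curve, its \emph{$\nu$-derivative}. Suppose that the cost is perturbed by $\epsilon P$ and $S$ by $\epsilon S^1$. Then $F_1=(\alpha[-\partial_\theta P+bS^1],-\nabla_\omega P)$, and by (b) the reduced equation is
\begin{equation}\label{eq:reduced}
\fn\,\dot\theta=-\frac d{d\theta}P(\theta,\omega(\theta))+b\,(S^1-\partial_\nu P).
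\end{equation}

The two terms can be chosen independently. Namely, \emph{a function of the form $\theta a\,h(t,s)$ can be given any smooth value and any smooth $\nu$-derivative}. To see this, take $h=h_0(t)+(s-1)h_1(t)$. The value is $p\,h_0(t(\theta))$, which determines $h_0$. The $\nu$-derivative is $p\,\nu_s\,h_1(t(\theta))$ plus a term that depends only on $h_0$, and this determines $h_1$. The construction depends smoothly on any further parameters.

\subsection{A Gradient System with One Free Term}
We now couple $m$ such units weakly, and give the first one additional weights $u$.

\begin{lemma}\label{lem:normal}
Let $\mathcal U\subset\R^n$ be bounded and open, and let $d=2m+2n$. Let $U_1,\rho$ be smooth functions on $I\times\mathcal U$, and let $X_2,\dots,X_m$ be smooth functions on $\mathcal U$. Put
\[
U(\Theta,u)=U_1(\theta_1,u)+\frac12\sum_{j\ge2}\big(\theta_j-X_j(u)\big)^2 .
\]
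Then the following system on $I^m\times\mathcal U$ is realizable:
\begin{equation}\label{eq:normal}
\dot u=-\nabla_uU,\qquad \fn(\theta_1)\,\dot\theta_1=-\frac{\partial U}{\partial\theta_1}+b(\theta_1)\,\rho(\theta_1,u),\qquad \fn(\theta_j)\,\dot\theta_j=-\frac{\partial U}{\partial\theta_j}\quad(j\ge2).
\end{equation}
\end{lemma}
\begin{proof}
Denote the first $2m$ basis vectors of $\R^d$ by $e_0,\dots,e_m,\tilde e_2,\dots,\tilde e_m$. Let $\Sigma$ equal $\kappa$ on $e_1,\dots,e_m$, equal $1$ on the $\tilde e_j$, and vanish on all other basis vectors. In the last $2n$ coordinates put
\[
Q(u)=\big(R_0\cos(u_i/R_0),\,R_0\sin(u_i/R_0)\big)_{i\le n}.
\]
For large $R_0$, this is an isometric embedding of $\mathcal U$ with $\norm{Q(u)}$ constant. For $(t,s)\in t(I)\times(\frac12,2)$, let $\Gamma_1,\dots,\Gamma_m$ be parametrized by
\begin{align*}
w_1&=te_0+se_1+\sqrt\epsilon\sum_{j\ge2}\tilde\chi_j(t,s,u)\,\tilde e_j+Q(u),\\
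w_j&=te_0+se_j+\sqrt\epsilon\,\chi_j(t,s)\,\tilde e_j\qquad(j\ge2).
\end{align*}
Let $\Phi=\phi+\epsilon h_j$ on $\Gamma_j$. The smooth functions $\chi_j,\tilde\chi_j,h_j$ do not depend on $\epsilon$ and are chosen below; $h_1$ may depend on $u$. The manifold $\Gamma_j$ lies in the open set where $e_j^\top w>\frac12$ and $|e_l^\top w|<\frac1{4m}$ for the other $l\in\{1,\dots,m\}$. These sets are disjoint and lie in the half-space $(e_1+\dots+e_m)^\top w>0$. By Lemma~\ref{lem:surf}, the constrained system is realizable for every $\epsilon>0$.

We write this system in the coordinates $\theta_j$, $\omega_j=(a_j,t_j,s_j)$ and $u$. Put $Z_1=\sum_{j\ge2}\tilde\chi_j^2$ and $Z_j=\chi_j^2$ for $j\geq2$. By \eqref{eq:CK}, we have $S_j=S(\omega_j)+\epsilon a_j^2Z_j$ and
\[
C+\frac\lambda2\norm W^2=\text{const}+\sum_j\Big[-\theta_jG(\omega_j)+\frac\lambda2\norm{\omega_j}^2\Big]+\epsilon P,
\]
where
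\[
P=\sum_{j\ge2}(p_1\tilde\chi_j)(p_j\chi_j)+\sum_jP_j,\qquad P_j=\tfrac12(\theta_ja_j^2+\lambda)Z_j-p_jh_j .
\]
The induced metric is the Euclidean metric plus $\epsilon$ times a smooth form. We thus have a smooth family $F_\epsilon$, in which $F_0$ consists of $m$ independent copies of \eqref{eq:unit} and $\dot u=0$.

The product $\mathcal S$ of the $m$ curves and $\mathcal U$ is normally attracting. The change in the metric does not contribute to $F_1$ on $\mathcal S$, because it multiplies the unperturbed gradient in the weights, which vanishes there. So the reduced field is given by $\dot u=-\nabla_uP$, and by \eqref{eq:reduced} with $S^1=a_j^2Z_j$ for each unit.

It remains to choose the free functions, using the observation after \eqref{eq:reduced}. For $j\geq2$, give $p_j\chi_j$ the value $\theta_j$ and $p_1\tilde\chi_j$ the value $-X_j(u)$, both with $\nu$-derivative zero. This fixes all the $Z_j$. For $j\ge2$, choose $h_j$ so that $P_j$ has value $\frac12\theta_j^2$ and $\nu$-derivative $a_j^2Z_j$. Choose $h_1$ so that $P_1$ has value $U_1+\frac12\sum_{j\ge2}X_j^2$ and $\nu$-derivative $a_1^2Z_1-\rho$. Then $P=U$ on $\mathcal S$, and the reduced field is \eqref{eq:normal}. Lemma~\ref{lem:red} completes the proof.
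\end{proof}

\section{Non-Convergence Results}\label{sec:results}
\begin{theorem}\label{thm:main}
Fix $\lambda,\tau,a_0>0$ and $m\ge1$, and assume (A1)--(A3). Let $\mathcal M$ be a closed manifold of dimension $k\geq1$, let $V$ be a smooth vector field on $\mathcal M$, and let $Y:\mathcal M\to I^m$ be smooth. Put $d=2m+12k+6$. For every $r\ge1$ and $\varepsilon>0$ there are a finite data set in $\R^d\times\R$, a constant $\varrho>0$, a $C^r$ vector field $\tilde V$ on $\mathcal M$ and a $C^r$ embedding $E$ of $\mathcal M$ into the space of $(\Theta,W)$, such that:
\begin{itemize}
\item[(i)] $E$ maps the trajectories of $\varrho\tilde V$ to solutions of \eqref{eq:ode};
\item[(ii)] $\norm{\tilde V-V}_{C^r}<\varepsilon$ and $\norm{\Theta\circ E-Y}_{C^r}<\varepsilon$, and $0<a_j<a_0$ on $E(\mathcal M)$ for all $j$;
\item[(iii)] $E(\mathcal M)$ is an attractor of \eqref{eq:ode}, and so is the image of every attractor of $\tilde V$.
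\end{itemize}
\end{theorem}
\begin{proof}
A closed manifold is an attractor of every flow on it. So it suffices to show that $(\mathcal M,V,Y)$ is realizable, and it is enough to do so for a $C^\infty$-dense set of pairs $(V,Y)$. We let $V$ act on functions by differentiation.

\emph{Step 1: A scalar signal that determines the motion.} By Takens's theorem \cite[Theorem~3]{Takens}, for a dense set of pairs $(V,Y_1)$ the map
\begin{equation}\label{eq:takens}
(Y_1,VY_1,\dots,V^{2k}Y_1):\mathcal M\to\R^{2k+1}
\end{equation}
is an embedding. This is an open condition, so we may also assume that $V$ has only finitely many zeros. By (A3), $b$ has finitely many zeros. After adding a small constant to $Y_1$, we may therefore assume that $b(Y_1)\ne0$ at every zero of $V$.

Let $\psi$ be an antiderivative of $b$, and put $\Psi=\psi\circ Y_1$ and $n_1=4k+2$. We claim that for every nonzero tangent vector $v$, at any point $\zeta$,
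\begin{equation}\label{eq:rank}
d(V^l\Psi)(v)\neq0\quad\text{for some }0\le l<n_1 .
\end{equation}
Let $\varphi_h$ be the flow of $V$. Then $d(V^l\Psi)(v)$ is the $l$th derivative at $h=0$ of
\[
d(\Psi\circ\varphi_h)(v)=b\big(Y_1(\varphi_h\zeta)\big)\cdot d(Y_1\circ\varphi_h)(v).
\]
Since \eqref{eq:takens} is an immersion, the second factor vanishes at $h=0$ to order at most $2k$. If the first factor vanishes at $h=0$, then $V(\zeta)\ne0$. Applying the immersion property to the vector $V(\zeta)$ shows that $Y_1(\varphi_h\zeta)-Y_1(\zeta)$ vanishes to order at most $2k+1$. So does the first factor, because the zeros of $b$ are simple. The product therefore vanishes to order at most $4k+1$, which proves \eqref{eq:rank}.

\emph{Step 2: Linear filters of the signal.} Fix $r$, and put $M=2n_1(r+1)+1$. For a large gain $g$, define $T,f:\mathcal M\to\R^{n_1}$ by
\[
T_i=\sum_{l=0}^{M-1}(-1)^l(ig)^{-l-1}\,V^l\Psi,\qquad f_i=\Psi-ig\,T_i\qquad(i=1,\dots,n_1).
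\]
This is the truncated high-gain solution of the observer equation $VT_i=-igT_i+\Psi$ of \cite{KK,AP}. The sum telescopes, and gives
\begin{equation}\label{eq:tele}
f_i=VT_i+(-1)^M(ig)^{-M}V^M\Psi .
\end{equation}
The Vandermonde-type matrix $((-1)^li^{-l-1})_{1\le i\le n_1,\,0\le l<n_1}$ is invertible, and the terms with $l\ge n_1$ are $O(g^{-n_1-1})$. Fix a Riemannian metric on $\mathcal M$. By \eqref{eq:rank} and compactness, there is $c'>0$ such that $\norm{DT\,v}\ge c'g^{-n_1}$ for all unit vectors $v$ and all large $g$. We may therefore define the smooth vector field
\[
V_g=(DT^\top DT)^{-1}DT^\top f .
\]
In a fixed finite atlas, $DT$ is bounded in $C^r$ and $(DT^\top DT)^{-1}=O(g^{2n_1})$. A derivative of order at most $r$ of this inverse is a sum of products with at most $r+1$ inverse factors. Hence the inverse is $O(g^{2n_1(r+1)})$ in $C^r$. By \eqref{eq:tele}, $\norm{V_g-V}_{C^r}=O(1/g)$. Since $r$ is arbitrary, it suffices to prove that each $(\mathcal M,V_g,Y)$ is realizable.

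\emph{Step 3: Closing the loop.} Fix a smooth embedding $T_0:\mathcal M\to\R^{2k+1}$, for instance \eqref{eq:takens}. For $R>0$, the map $\hat T=(RT,T_0)$ embeds $\mathcal M$ in $\R^n$, where $n=6k+3$. Note that $2m+2n=d$. Let $\mathcal U$ be a bounded tubular neighborhood of $\hat T(\mathcal M)$, and define $\pi:\mathcal U\to\mathcal M$ so that $\hat T(\pi(u))$ is the normal projection of $u$. Apply Lemma~\ref{lem:normal} with
\begin{align*}
U&=\underbrace{\tfrac12\norm{u-\hat T(\pi(u))}^2+\tfrac12\norm{\Theta-Y(\pi(u))}^2}_{U^0}+\epsilon\sum_{i\le n_1}\Big(\frac{ig}2u_i^2-R\,\psi(\theta_1)\,u_i\Big),\\
\rho&=-\epsilon R\sum_{i\le n_1}u_i .
\end{align*}
This gives a realizable family $F_0+\epsilon F_1$.

The field $F_0$ is the negative gradient of $U^0$ in the metric $\sum_j\fn(\theta_j)\,d\theta_j^2+\norm{du}^2$. The zero set of $U^0$ is the copy $\mathcal S=\{(Y(\zeta),\hat T(\zeta))\}$ of $\mathcal M$. On $\mathcal S$, the Hessian of $U^0$ is positive semidefinite with kernel $T\mathcal S$. So $\mathcal S$ is normally attracting, and $\Pi$ is the orthogonal projection in this metric.

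In $F_1$, the two contributions to $\dot\theta_1$ cancel, because $\psi'=b$. Its only nonzero components are
\[
\dot u_i=-ig\,u_i+R\,\psi(\theta_1)\qquad(i\le n_1),
\]
which equal $Rf_i$ on $\mathcal S$. The reduced field, pulled back to $\mathcal M$, is therefore
\[
\Big(R^2DT^\top DT+DT_0^\top DT_0+\sum_j\fn(Y_j)\,DY_j^\top DY_j\Big)^{-1}R^2DT^\top f .
\]
By Lemma~\ref{lem:red} it is realizable with readout $Y$. It tends to $V_g$ in $C^\infty$ as $R\to\infty$, and the proof is complete.
\end{proof}

The theorem is consistent with the local stability result of \cite{GS}, whose region of attraction depends on the data. It is also consistent with the asymptotic unbiasedness of the Taylor estimator, which refers to $a_j\to0$ for a fixed data set. The bias is $b\,S_j$, and $S_j$ sums over all samples. Part (ii) shows that no bound on the fan-out weights that is independent of the data can ensure convergence.

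\begin{corollary}\label{cor:examples}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] Let $I_0\subset I$ be a compact interval, let $V$ be a smooth vector field near $I_0^m$, and let $r\geq1$. For some data set with $d=14m+6$, the ODE \eqref{eq:ode} with $m$ units has an attracting invariant manifold, a part of which is a graph over $\Theta\in I_0^m$. On this part $\dot\Theta=\varrho\tilde V(\Theta)$, where $\varrho>0$ and $\tilde V$ is as close to $V$ in $C^r$ as desired.
\item[(b)] For $m=1$ and some data set with $d=44$, the ODE \eqref{eq:ode} has an attractor with a dense orbit and positive topological entropy.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), place a slightly larger cube in an $m$-torus. Extend $V$ to the torus, and let $Y$ be a map into $I^m$ that is the identity on that cube. Apply Theorem~\ref{thm:main} with $r+1$ in place of $r$. On the cube, $\Theta\circ E$ is $C^{r+1}$-close to the identity and can be used as a change of coordinates.

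For (b), let $V$ be the suspension flow of a hyperbolic automorphism of the $2$-torus, so that $k=3$. This flow has a dense orbit and positive entropy. It is an Anosov flow, so every $C^1$-close flow is orbit equivalent to it \cite{Anosov}. Orbit equivalence of flows without equilibria preserves both properties.
\end{proof}

The next result locates the boundary between the estimators that can cycle and those that cannot.

\begin{theorem}\label{thm:dichotomy}
Assume (A1) and (A2), and fix $m\geq1$. If $b\equiv0$ on $I$, then for every data set, every solution of \eqref{eq:ode} that stays in a compact subset of $\{\Theta\in I^m\}$ approaches the set of equilibria. Otherwise, the conclusions of Theorem~\ref{thm:main} hold on a subinterval of $I$, and some data set gives an attracting nonconstant periodic orbit.
\end{theorem}
\begin{proof}
Let $L=C+\frac\lambda2\norm W^2+\sum_j\int^{\theta_j}\mu$. If $b\equiv0$, then
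\[
\dot L=-\norm{\nabla_WL}^2-\sum_j\alpha(\theta_j)\Big(\frac{\partial L}{\partial\theta_j}\Big)^2,
\]
and LaSalle's invariance principle applies. Otherwise, $b$ has no zeros on the closure of some subinterval, so (A3) holds there. For the periodic orbit, apply Theorem~\ref{thm:main} to a rotation of the circle.
\end{proof}

As an illustration, multiply the Taylor estimator by a positive factor $\varpi_1(\theta)$ when the unit is sampled on and by $\varpi_0(\theta)$ when it is sampled off. Then $\beta=\theta\varpi_1/(\theta\varpi_1+(1-\theta)\varpi_0)$. So $b\equiv0$ exactly when the factor is inversely proportional to the probability of the sampled value. This is the reweighting of \cite{Gregor}. For the present networks it excludes cycles without any extra forward pass.

We finally return to Algorithm~1 of \cite{GS}. Each of its iterations samples a mini-batch and one realization of the gates, and takes a step of size $\eta(n)$ in a direction whose mean is \eqref{eq:ode}. It then clips $\theta$ to an interval and rescales the weights of any unit whose squared norm exceeds $2\phi_{max}$. Under pruning condition (i), it removes a unit once $\theta<\theta_{tol}$.

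\begin{theorem}\label{thm:alg}
Assume (A1), and let $m=1$, $d=20$ and $0<\delta<\frac14$. Consider Algorithm~1 of \cite{GS} with the Taylor estimator, the Flattening hyper-prior and pruning condition (i). Let $\lambda,\tau>0$, $\gamma\in(0,1)$ and the mini-batch size be arbitrary. Suppose that $[\delta/4,1-\delta/4]$ lies in the flat range and in the clipping interval, and that $\theta_{tol}\le\delta/4$.

Then there are a data set, a nonempty open set $\mathcal W$ of weights and a constant $c_*$ with the following property. Let $\theta(0)=\frac12$ and $W(0)\in\mathcal W$, and let $\phi_{max}$ be large enough. Let the steps be deterministic and positive, with $\sum\eta(n)=\infty$ and $\sum\eta(n)^2<\infty$. With probability at least $1-c_*\sum\eta(n)^2$, the unit is never pruned, the limit points of the iterates form a periodic orbit of \eqref{eq:ode}, and
\[
\liminf_{n\to\infty}\theta(n)<\delta,\qquad \limsup_{n\to\infty}\theta(n)>1-\delta .
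\]
\end{theorem}
The proof is given in Appendix~\ref{app:B}. The theorem also bears on the practical pruning conditions of \cite{GS}. On the same runs, condition (i) with $\theta_{tol}\ge\delta$ would remove the unit. So would condition (ii), which waits for a relative drop $\theta_{per}$ from the running maximum, whenever $\theta_{per}\le1-2\delta$. In both cases the gate would otherwise have returned above $1-\delta$ infinitely often.

\section{Conclusions}\label{sec:concl}
For one-hidden-layer regression networks with squared loss, weight decay and an activation satisfying (A1), replacing the exact gate gradient by its Taylor approximation removes the gradient structure completely. A suitable data set makes the mean dynamics approximate any smooth flow on a closed manifold, already with one unit and with small fan-out weights. The local theory of \cite{GS} therefore cannot be improved to a convergence theorem for all data sets with this estimator. The same holds for the mean ODE of the CONCRETE gate estimator. Under (A2), unbiasedness on quadratics is necessary and sufficient to exclude cycles.

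These are worst-case results. The data sets have small inputs, large labels and many repeated samples, and we give no bound on their size. The designed motion is slow and attracts only locally. Nothing is claimed about typical data, the cross-entropy loss, nonsmooth activations or Adam, and the results do not contradict the experiments in \cite{GS}. For deeper networks or non-quadratic losses, the reweighted estimator of \cite{Gregor} is in general biased as well. Whether it then also produces arbitrary dynamics is not settled here.

\appendix
\section{Conditions (A2) and (A3) in Theorem~\ref{thm:main}}\label{app:A}
\subsection{Taylor Estimator with a General Hyper-prior}
Here $\alpha=1$ and $\beta=\theta$, so (A3) always holds. Suppose that $\pi^\star$ is smooth on some interval $(\theta_0,1)$, as it is for the Beta hyper-prior. Since $\pi^\star\le1-\epsilon_2$, we have $\mu_0(\theta)\to\infty$ as $\theta\to1$, and hence $q=\mu_0/(1-\theta)\to\infty$. So there is a point of $(\theta_0,1)$ at which $q>0$ and $q'>0$. Condition (A2) holds on a small interval around that point.

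\subsection{CONCRETE Estimator with the Flattening Hyper-prior}
Let $\varsigma$ be the logistic function and $t_c>0$ the temperature. The relaxed gate is $\tilde\xi=\varsigma(v)$, where $v=(\operatorname{logit}\theta-Z)/t_c$ and $Z$ is a standard logistic variable. Thus $\partial_\theta\tilde\xi=\tilde\xi(1-\tilde\xi)/(t_c\theta(1-\theta))$. Changing variables from $Z$ to $v$ gives
\[
\alpha=\int\varsigma(v)\varsigma(-v)\,A(\theta,t_cv)\,dv,\qquad
\alpha(1-\beta)=\int\varsigma(v)\varsigma(-v)^2\,A(\theta,t_cv)\,dv,
\]
where $A(\theta,z)=e^z/(\theta+(1-\theta)e^z)^2$. Both integrals are positive and smooth in $\theta$. Hence $\alpha>0$, $\beta<1$ and $\mu=-\log\gamma/\alpha>0$. The function
\[
\partial_\theta A(\tfrac12,z)=\frac{16\,e^z(e^z-1)}{(1+e^z)^3}
\]
is odd in $z$ and positive for $z>0$. The weight in the first integral is even, so $\alpha'(\frac12)=0$. For $v>0$, the weight in the second integral is smaller at $v$ than at $-v$, so $\alpha(1-\beta)$ has a negative derivative at $\frac12$. It follows that $\beta'(\frac12)>0$, and that $q=-\log\gamma/(\alpha(1-\beta))$ satisfies $q'(\frac12)>0$. Thus, for every temperature, (A2) and (A3) hold on an interval around $\frac12$, provided that $\frac12$ lies in the flat range.

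This applies to the estimator as specified in \cite{GS}, where the other gates and the weight update use Bernoulli samples. If relaxed samples were used throughout, the mean update would be the exact gradient of a different objective, and our results would not apply.

\section{Proof of Theorem~\ref{thm:alg}}\label{app:B}
\begin{proof}
Apply Theorem~\ref{thm:main} with $I=(\delta/4,1-\delta/4)$, $\mathcal M=\R/2\pi\mathbb Z$, $V=1$, $\varepsilon=\delta/4$ and
\[
Y(\zeta)=\frac12+\frac{1-\delta}2\cos\zeta .
\]
Then $\tilde V$ has no zeros, so $\mathcal O=E(\mathcal M)$ is an asymptotically stable periodic orbit of the field $F$ in \eqref{eq:ode}. On $\mathcal O$, the gate takes values below $\delta$ and above $1-\delta$, and hence also the value $\frac12$.

Let $\mathcal B$ be the basin of $\mathcal O$ in the state space. By the converse Lyapunov theorem \cite{Wilson}, there is a smooth proper function $\Upsilon:\mathcal B\to[0,\infty)$ that vanishes exactly on $\mathcal O$ and satisfies $\nabla\Upsilon^\top F<0$ elsewhere. The sets $\mathcal K_1=\{\Upsilon\le1\}$ and $\mathcal K_2=\{\Upsilon\le2\}$ are compact. Let $\mathcal W$ be the set of $W$ with $(\frac12,W)\in\mathcal B$ and $\Upsilon(\frac12,W)<\frac12$. It is open and nonempty. For large $\phi_{max}$, no rescaling, clipping or pruning occurs in $\mathcal K_2$.

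Write $z(n)=(\theta(n),W(n))$ and $z(n+1)=z(n)+\eta(n)\hat F(n)$. The direction $\hat F(n)$ has conditional mean $F(z(n))$. It is bounded while $z(n)\in\mathcal K_1$, because there are only finitely many mini-batches and gate values. We may assume that $c_*\sum\eta(n)^2<1$, so that every step size is below $c_*^{-1/2}$. For large $c_*$, each step that starts in $\mathcal K_1$ then lies entirely in $\mathcal K_2$. By Taylor's formula, up to and including the first exit from $\mathcal K_1$,
\[
\Upsilon(z(n))\le\frac12+M_n+c'\sum_i\eta(i)^2,\qquad M_n=\sum_{i<n}\eta(i)\,\nabla\Upsilon(z(i))^\top\big(\hat F(i)-F(z(i))\big).
\]
The constant $c'$ does not depend on the steps. It can be chosen so that the stopped martingale $M_n$ also satisfies $\E M_n^2\le c'\sum\eta(i)^2$. Take $c_*\ge16c'$. An exit then requires $\sup_nM_n>\frac14$. By Doob's inequality, this has probability at most $16c'\sum\eta(i)^2\le c_*\sum\eta(i)^2$.

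If there is no exit, the iterates coincide with those of a modified recursion, in which the update is multiplied by a smooth cutoff that equals $1$ on $\mathcal K_1$ and is supported in $\mathcal K_2$. The modified recursion has bounded iterates, a Lipschitz mean field, bounded martingale noise and Robbins--Monro steps. Under these conditions its set of limit points is almost surely nonempty, compact and invariant under the mean flow \cite[Propositions~4.1 and~4.2, Theorem~5.7]{Benaim}.

So on the event of no exit, the limit set is almost surely a compact $F$-invariant subset of $\mathcal K_1$. At a point where $\Upsilon$ attains its maximum over this set, we have $\nabla\Upsilon^\top F=0$. That maximum is therefore $0$, and the limit set lies in $\mathcal O$. A nonempty invariant subset of a periodic orbit is the whole orbit, which gives both inequalities.
\end{proof}

\end{document}
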